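# The Energy Cost of an Unknown Phase in One-Shot Transmission of Single and Correlated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the energy lost to non-coherent reception when one analog sample is sent over a Gaussian channel with unlimited bandwidth, noiseless output feedback and a constraint on expected energy. The phase is uniform and independent between channel uses. The source has unit variance and a density that is $O(1/(1+u^2))$, which covers the uniform and Gaussian cases. With $R=\frac12\ln(1/D)$, the least energy for mean squared error $D\to0$, in units of the noise level, is
$$R+\ln R+\frac{(\ln\ln R)^2}{4\ln 2}+\Big(\frac34+\frac12\log_2\frac{4\pi}{e}\Big)\ln\ln R+O(1).$$
This fixes the optimal distortion up to a constant factor. We then treat two linearly correlated samples with a common distortion target, sent over a sum channel or parallel channels whose outputs reach both sensors. The loss in total energy is asymptotically between $\ln R$ and $2\ln R$. Its coefficient has infinitely many jumps as the correlation scales with $D$, and we determine it away from the jumps. For one sample over memoryless Ricean fading with diffuse power fraction $\alpha>0$, the loss is $(\alpha/3+o(1))\ln^3R$.

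**Index Terms:** Joint source-channel coding, non-coherent detection, feedback, correlation, multiple-access channel.

## I. Introduction

Consider a sensor that wakes up, reports one measurement $U$ and returns to sleep. It has many signal dimensions and a feedback link, but little energy. Neither it nor the receiver knows the carrier phase.

Measure energy in units of $N_0$. For a unit-variance Gaussian sample and a known phase, mean squared error $D$ requires energy
$$\mathcal E\ge R:=\tfrac12\ln(1/D). \tag{1}$$
This is Goblick's bound [2], and linear feedback schemes approach it as the bandwidth grows [3].

Ünsal and Knopp [1] studied the non-coherent problem for one sample and for two correlated samples. Their lower bounds reveal the phase to the receiver, and so have the form (1). Their protocol, adapted from Yamamoto and Itoh [4], has a guarantee that needs energy about $2R$. Later papers cover fading [5] and larger networks [6]. In connection with the combining loss of many sensors, [6] suggests seeking a bound that keeps the phase unknown.

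We ask what the unknown phase costs when the protocol is optimal. First-order theory cannot see this cost, because the minimum energy per bit is the same with or without channel knowledge [7]. Without feedback, Yang, Durisi and Polyanskiy [8] found an excess of order $k^{2/3}(\ln k)^{1/3}$ for $k$ bits over non-coherent Rayleigh fading. With feedback and a known channel, see Polyanskiy, Poor and Verdú [9] for messages, and Kostina, Polyanskiy and Verdú [10] for $k$ source samples, with an $O(\ln k)$ remainder. Correlated Gaussian sources over the coherent multiple-access channel with feedback are studied in [11], [12]. To our knowledge, no earlier converse for the feedback problem shows that the cost of the unknown phase is unbounded.

Several ideas below come from earlier work.

- Comparison with a noise-only channel, and the delivery of a bit with bounded energy and arbitrarily small error, appear in [9].
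- Message-dependent likelihood thresholds appear in [10].
- Bartroff [13] studied Brownian boundary crossing with a cost per stage, to first order and with boundedly many stages. Our stage sizes follow his iteration of $\sqrt{x\ln x}$, and our Lemma 5 is related to his Lemma 2.7. Here the number of stages is free, and the channel itself imposes a cost that grows with the stage size.
- Letting one sender decode the other through feedback is due to Cover and Leung [14].

### A. Outline and Contributions

Put $\psi(x)=1$ for $x\le e$, and for $x\ge e$ put
$$\psi(x)=\ln x+\frac{(\ln\ln x)^2}{4\ln2}+\kappa\ln\ln x,\qquad \kappa=\frac34+\frac12\log_2\frac{4\pi}{e}\approx1.854. \tag{2}$$

Section II gives the models, under which all results are stated. Section III derives lower bounds for arbitrary feedback schemes. Section IV gives a matching protocol, so that one sample costs $R+\psi(R)+O(1)$ (Theorem 1).

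Section V treats two sensors (Theorem 2). They pay the penalty $\psi(R)$ once at sufficiently high correlation and twice at fixed correlation. In between, the coefficient of $\ln R$ passes through the plateaus $\frac32,\frac74,\frac{15}8,\dots$. Section VI treats Ricean fading (Theorem 3). The longer derivations are in the Appendix.

## II. Model Descriptions

### A. Channel models

For one sensor the channel is
$$Y_i=H_iX_i+Z_i,\qquad H_i=\sqrt{1-\alpha}\,e^{\mathrm j\Phi_i}+\sqrt\alpha\,\tilde H_i,\qquad i=1,\dots,N. \tag{3}$$
The phases are uniform, $Z_i,\tilde H_i\sim\mathcal{CN}(0,1)$, and all these variables are independent. No terminal is told $H_i$. The case $\alpha=0$ is the random-phase channel.

For two sensors we take $\alpha=0$, with independent phases, and either the sum channel or the parallel channels:
$$Y_i=X_{1,i}e^{\mathrm j\Phi_{1,i}}+X_{2,i}e^{\mathrm j\Phi_{2,i}}+Z_i,
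\qquad\text{or}\qquad
Y_{m,i}=X_{m,i}e^{\mathrm j\Phi_{m,i}}+Z_{m,i}. \tag{4}$$

Each input may depend on the sensor's own sample, on all past outputs and on common randomness. The length $N$ is finite but unrestricted. Sensor $m$ spends energy $\mathcal E_m=\mathbb E\sum_i|X_{m,i}|^2$.

### B. Source models

The variables $U,U_1,U_2'$ have zero mean, unit variance and densities at most $K/(1+u^2)$. With $U_1,U_2'$ independent and $|\rho|<1$, let
$$U_2=\rho U_1+\sqrt{1-\rho^2}\,U_2'. \tag{5}$$
This includes the Gaussian and the uniform/contaminated-uniform pairs of [1].

For $D\le1$, let $\mathcal E^*(D)$ be the infimum of the energy needed for $\mathbb E(U-\hat U)^2\le D$. Let $\mathcal E^*(D,\rho)$ be the infimum of $\mathcal E_1+\mathcal E_2$ when both mean squared errors are at most $D$. Split $R$ into a private part and a shared part:
$$R_c=\frac12\Big(\ln\frac{1-\rho^2}{D}\Big)^+,\qquad J=R-R_c. \tag{6}$$
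To describe intermediate correlation, we use sequences $(D,\rho)$ with $D\to0$ along which the limits
$$\beta=\lim\frac{\ln(1+J)}{\ln R},\qquad \gamma=\lim\frac{\ln(1+R_c)}{\ln R} \tag{7}$$
exist. Necessarily $\max(\beta,\gamma)=1$.

Positive constants $c,C$, and those in $O(\cdot)$, may depend on $K$, $\alpha$ and other fixed parameters. They do not depend on $D$, $\rho$, $N$ or the scheme.

### C. Discussion

Call an input of energy $a$ a *pulse*. Its output density $p_a$ depends only on $a$. Put $\lambda_a=\ln(p_a/p_0)$, and let $\Lambda_a=\lambda_a(Y)$ with $Y\sim p_a$. Since $\lambda_a(y)=|y|^2+\ln(\pi p_a(y))$,
$$\delta(a):=a-\mathbb E\Lambda_a=h(Y)-h(Z)=I(H;Y)\ge0. \tag{8}$$
We call $\delta(a)$ the *leakage*. It is the part of the energy that informs the receiver about the channel. Jensen's inequality, applied to the average over $H$ in $p_a/p_0$, gives
$$\Lambda_a\ge-a,\qquad\text{and hence}\qquad \mathbb E|\Lambda_a|\le3a. \tag{9}$$

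**Lemma 1.** Let $\alpha=0$. The variables $\Lambda_a$ can be realized together with a standard normal $G$ so that:

- (a) $\delta(a)=\frac12\ln(4\pi a/e)+O(a^{-1/2})$ for $a\ge1$, and $\delta(a)\ge c\ln(1+a)$ for all $a\ge0$.
- (b) $\Pr(\Lambda_a>a+s)\le e^{-s^2/(4a)}$ for $s\ge0$.
- (c) $\Pr(\Lambda_a<a+\sqrt{2a}\,G-\ln a)\le e^{-a^{1/3}}$ for large $a$.
- (d) $(\Lambda_a-a)/\sqrt{2a}\to G$ in $L^2$ as $a\to\infty$.

The proof is in Appendix I.

A *walk* is an adapted process with $S_0=0$ whose $i$th step, given the past, has the law of $\Lambda_{a_i}$ for a predictable $a_i\ge0$. Its energy is $\mathbb E\sum_i a_i$, which we assume finite. We will reduce transmission to steering a walk to level $R$.

A *potential* is a nonnegative, nondecreasing, Lipschitz function $w$ on $\mathbb R$. Write $W(x)=x^++w(x)$. For $x\ge0$ define
$$\begin{aligned}\mathcal B_aw(x)&:=a+\mathbb EW(x-\Lambda_a)-W(x)\\&\phantom{:}=\delta(a)+\mathbb E(\Lambda_a-x)^++\mathbb Ew(x-\Lambda_a)-w(x).\end{aligned} \tag{10}$$
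The potential is *lower* if, for some $x_0\ge1$, we have $\mathcal B_aw(x)\ge0$ for all $x\ge x_0$ and all $a\ge0$. It is *upper* if $\mathcal B_{a(x)}w(x)\le0$ for all $x\ge x_0$, for some continuous *schedule* $a(x)\in[1,x]$.

**Lemma 2.** For $\alpha=0$ there are a lower and an upper potential, both equal to $\psi+O(1)$. The upper one has schedule $a(x)=x-x'$, where $x'=\sqrt{2x\ln x}$.

The proof is in Appendix II. Informally, a pulse fluctuates by the square root of its energy, so it must be aimed short to avoid a costly overshoot. The successive energies are then roughly $R,R^{1/2},R^{1/4},\dots$, and they leak $(\frac12+\frac14+\cdots)\ln R$ in total.

## III. Lower Bounds on the Energy

**Lemma 3.** Let $w$ be a lower potential and $L\ge0$. A walk with $\mathbb E(L-S_N)^+=O(1)$ has energy at least $L+w(L)-O(1)$.

*Proof.* Put $\tilde W(x)=x^++(w(x)-w(x_0))^+$. We claim that
$$a+\mathbb E\tilde W(x-\Lambda_a)\ge\tilde W(x)\qquad\text{for all }x\in\mathbb R,\ a\ge0.$$
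For $x\ge x_0$ this follows from $\mathcal B_aw(x)\ge0$. For $x<x_0$, Jensen's inequality and (8) show that the left side is at least $a+(x-a)^+\ge x^+$.

Summing along the walk, the energy is at least $\tilde W(L)-\mathbb E\tilde W(L-S_N)$. Finally, $\tilde W(x)\le Cx^+$. ∎

The hypothesis will come from a change of measure. Suppose that $S=\ln(dP/dQ)$, and that $d\ge0$ satisfies $\mathbb E_Pd\le2$ and $\mathbb E_Qe^{-d}\le Ce^{-L}$. Since $y^+\le e^{y-d}+d$,
$$\mathbb E_P(L-S)^+\le e^L\,\mathbb E_Qe^{-d}+\mathbb E_Pd\le C+2. \tag{11}$$

### A. Single source

**Proposition 1.** For any $\alpha\in[0,1]$ and any lower potential $w$, we have $\mathcal E^*(D)\ge R+w(R)-C$.

*Proof.* Let $P$ be the joint law of the source, common randomness and outputs. Let $Q$ replace the outputs by independent noise. Then $\ln(dP/dQ)=\sum_i\lambda_{|X_i|^2}(Y_i)$ is the endpoint of a walk with the same energy as the scheme.

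Take $d=(U-\hat U)^2/D$. Under $Q$ the estimate is independent of $U$, so $\mathbb E_Qe^{-d}\le K\sqrt{\pi D}=K\sqrt\pi\,e^{-R}$. Apply (11) and Lemma 3. ∎

### B. High and low correlation

Put $a_{m,i}=|X_{m,i}|^2$ and $d_m=(U_m-\hat U_m)^2/D$. By (5), $U_2^2\le U_1^2+U_2'^2$. Hence the joint density satisfies
$$f(u_1,u_2)\le\frac{K^2}{\sqrt{1-\rho^2}\,(1+u_m^2)},\qquad m=1,2.$$
We associate three walks with a scheme.

*Individual walks.* Include the phases of sensor 2 among the observed variables, and let $Q$ delete the signal of sensor 1 from the channel. The log-likelihood ratio is the endpoint of a walk $S^1$ with energies $a_{1,i}$. Under $Q$, the estimate $\hat U_1$ is conditionally independent of $U_1$ given $U_2$. Therefore
$$\mathbb E_Qe^{-d_1}\le\min\Big\{1,\ \sqrt{\pi D}\int\sup_{u_1}f(u_1,u_2)\,du_2\Big\}\le Ce^{-R_c}.$$
Define $S^2$ symmetrically.

*Joint walk.* Regard the two sensors as one sender who knows both samples. On parallel channels, interleave their inputs. On the sum channel, reveal $\Theta_i=\Phi_{2,i}-\Phi_{1,i}\bmod2\pi$. This gives (3) with input $X_{1,i}+X_{2,i}e^{\mathrm j\Theta_i}$. Its total expected energy is $\mathcal E_1+\mathcal E_2$, because $\Theta_i$ is uniform and independent of the inputs at time $i$.

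Comparison with pure noise now gives a walk $S^0$, and
$$\mathbb E_Qe^{-d_1-d_2}\le\min\Big\{K\sqrt{\pi D},\ \frac{K^2\pi D}{\sqrt{1-\rho^2}}\Big\}\le Ce^{-R-R_c}.$$

By (11), the endpoints of the three walks satisfy
$$\mathbb E(R_c-S^m)^+\le C\quad(m=1,2),\qquad \mathbb E(R+R_c-S^0)^+\le C. \tag{12}$$
Lemmas 2 and 3 give the following bounds.

**Proposition 2.** On either channel in (4), every scheme with both distortions at most $D$ satisfies
$$\mathcal E_m\ge R_c+\psi(R_c)-C,\qquad \mathcal E_1+\mathcal E_2\ge R+R_c+\psi(R)-C. \tag{13}$$

### C. A tighter bound for intermediate correlation

Between the extremes, the three walks must be used together.

**Proposition 3.** Assume (7) with $\gamma>\frac12$. Let $k=1$, or let $k\ge2$ be an integer with $\beta<2^{1-k}$. On either channel,
$$\mathcal E^*(D,\rho)\ge R+R_c+(1-2^{-k}+\gamma-o(1))\ln R.$$

The derivation is in Appendix III.

## IV. Optimality of a Two-Way Protocol with Non-Coherent Detection

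The protocol has a data phase and an on-off control phase, as in [1]. In the data phase, each candidate message has its own energy schedule, driven by its own likelihood. An integer $n$ sets the length of both phases. All slots are reserved in advance, so $N$ is deterministic.

### A. Control phase

To receive one bit, the receiver starts with the estimate $0$. In slot $r=1,\dots,n$, the sender transmits energy $Ar$ if the current estimate is wrong, and is silent otherwise. The receiver flips its estimate if $|Y|^2>2r$.

Choose $A$ with $\Pr(\sqrt A|H|\le\sqrt2+|Z|)\le\frac14$. The error probabilities then satisfy $\epsilon_r\le\epsilon_{r-1}/4+e^{-2r}$, so $\epsilon_r\le2^{-r}$ by induction. For every $n$, the expected energy is at most $\sum_rAr2^{1-r}=4A$.

### B. Data phase

Fix an upper potential $w$ with schedule $a(\cdot)$. Let $\mathcal V$ be a finite message set with publicly known weights $q(v)>0$, where $\sum_vq(v)\le1$. Each $v$ has a *score* $S(v)$, initially zero, and a *deficit*
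$$x(v)=x_0+\ln\frac1{q(v)}-S(v).$$
A message is *active* while $x(v)>x_0$. Otherwise it is *frozen*.

In each of $n$ rounds, every message has one slot. If the true message $v$ is active, the sender transmits energy $a(x(v))$ in its slot. All other slots are silent. The score of each active message $v'$ then increases by $\lambda_{a(x(v'))}(Y)$, where $Y$ is the output in its own slot.

After the last round, the sender uses one control bit for each frozen message to say whether it is the true one.

**Lemma 4.** Sending $v$ costs expected energy at most $W(\ln\frac1{q(v)})+C$, for every $n$. The error probability is at most $\big(W(\ln\frac1{q(v)})+C\big)/n+|\mathcal V|2^{-n}$.

*Proof.* Let $\xi_r$ be the deficit of the true message after $r$ rounds. By (10),
$$W(\xi_r)+(\text{energy spent in the first }r\text{ rounds}) \tag{14}$$
is a supermartingale. So the data phase costs at most $W(\xi_0)\le W(\ln\frac1{q(v)})+C$. Every pulse has energy at least 1, so the true message remains active with probability at most $W(\xi_0)/n$.

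The slots of a false message $v'$ contain only noise. Thus $e^{S(v')}$ is a martingale of mean one, and $v'$ is frozen with probability at most $q(v')$. The expected number of control bits is therefore at most 2. A union bound over these bits completes the proof. ∎

The function $\psi$ is concave on $[e,\infty)$, with $0\le\psi'(x)\le3/x$ there. For $\alpha=0$, Jensen's inequality therefore bounds the energy for a random message $V$, with possibly random weights, by
$$\bar L+\psi(\bar L)+C,\qquad \bar L=\mathbb E\ln\frac1{q(V)}. \tag{15}$$

### C. Performance

Let $V$ be the integer in $[-M,M]$ nearest to $e^RU$. Choose $M$ so large that $\mathbb E(V-e^RU)^2\le\frac12$. The receiver outputs $e^{-R}\hat V$. This estimate is bounded and $\Pr(\hat V\ne V)\to0$, so its distortion is below $D$ for large $n$.

For $L\ge0$ use the weights
$$q_L(v)=\tfrac13\exp\big(-L-|v|e^{-L}\big), \tag{16}$$
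whose sum over $\mathbb Z$ is at most 1. Since $\|V\|_2\le2e^R$ and $W$ is Lipschitz, Lemma 4 with $q=q_R$ gives
$$\mathcal E^*(D)\le R+w(R)+C\qquad\text{for every upper potential }w. \tag{17}$$
Proposition 1, (17) and Lemma 2 prove the first main result.

**Theorem 1.** On the random-phase channel, for every source of Section II-B,
$$\mathcal E^*(D)=R+\psi(R)+O(1).$$
Equivalently, as $\mathcal E\to\infty$, the least distortion at energy $\mathcal E$ lies within constant factors of
$$\mathcal E^2\,(\ln\mathcal E)^{2\kappa+\frac12\log_2\ln\mathcal E}\;e^{-2\mathcal E}.$$

The second form follows by inverting the first, which gives $R=\mathcal E-\psi(\mathcal E)+O(1)$.

*Packets.* In the protocol of [1], one phase applies to a whole packet and feedback arrives between packets. The log-likelihood ratio of a packet $\mathbf x$ depends only on the projection of the output onto $\mathbf x$, and has the law of $\Lambda_{\|\mathbf x\|^2}$. So Theorem 1 also holds in that model.

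*Digital messages.* The same energy formula holds for $e^R$ equiprobable messages and any prescribed error probability in $(0,1/R]$. Use uniform weights in Lemma 4 and $d=R\,\mathbf 1\{\hat V\ne V\}$ in (11).

## V. Extension to Two Correlated Sources

**Theorem 2.** For the sources (5) and either channel in (4), put $\Pi=\mathcal E^*(D,\rho)-R-R_c$. As $D\to0$:

- (a) If $R_c=O(\sqrt{R\ln R})$, then $\Pi=\psi(R)+O(1)$.
- (b) If $|\rho|$ stays bounded away from 1, then $\Pi=2\psi(R)+O(1)$.
- (c) Assume (7) with $\beta\notin\{\frac12,\frac14,\frac18,\dots\}$. Let $k$ be the least positive integer with $2^{-k}<\beta$, with $k=\infty$ if $\beta=0$. Then
$$\frac{\Pi}{\ln R}\longrightarrow1-2^{-k}+\max\{\gamma,\tfrac12\}.$$

In order of decreasing correlation, part (c) reads as follows.

| Regime | Limit of $\Pi/\ln R$ |
|---|---|
| $\gamma\le1/2$ | $1$ |
| $1/2<\gamma<1$ | $1/2+\gamma$ |
| $\gamma=1,\ \beta>1/2$ | $3/2$ |
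| $1/4<\beta<1/2$ | $7/4$ |
| $1/8<\beta<1/4$ | $15/8$ |
| $\vdots$ | $\vdots$ |
| $\beta=0$ | $2$ |

The lower bounds in (a) and (b), and in (c) for $\gamma\le\frac12$, follow from (13). The others follow from Proposition 3, with $k\to\infty$ when $\beta=0$.

In the protocols below only one sensor transmits at a time, so they work on both channels. Quantize $U_m$ to $V_m$ as in Section IV-C, and let $\lfloor\cdot\rceil$ denote rounding. Both $U_1-\rho U_2$ and $U_2-\rho U_1$ have variance $1-\rho^2$, so
$$\|V_m\|_2\le2e^R,\qquad \|V_1-\rho V_2\|_2\le3e^{R_c},\qquad \|V_2-\lfloor\rho V_1\rceil\|_2\le3e^{R_c}. \tag{18}$$

### A. Low correlation

Sensor 1 sends $V_1$ with weights $q_R$. Sensor 2 then sends $V_2$ with weights $q_{R_c}(\cdot-\lfloor\rho\hat V_1\rceil)$. The alphabets are finite, so decoding errors have a vanishing effect as $n\to\infty$. By (15) and (18),
$$\Pi\le\psi(R)+\psi(R_c)+C.$$
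This proves (b), and (c) for $\beta=0$.

### B. High and intermediate correlation

Let $\beta>0$, so that eventually $J/2\ge\max\{x_0,3\ln R\}$. Sensor 1 now stops early. Sensor 2 decodes it and continues from the scores it has accumulated.

*Step 1.* Sensor 1 runs only the data phase, with deficits $x(v)=R-S(v)$. A message is frozen once $x(v)\le J/2$. Let $\xi$ be the final deficit of $V_1$. By (14), this step costs at most
$$R+\psi(R)-\mathbb E\xi^+-\mathbb E\psi(\xi)+C. \tag{19}$$

*Step 2.* Among the indices within distance $Re^{R_c}$ of $\rho V_2$, sensor 2 selects the one with the highest score, $\tilde V$. An error requires one of three events:

- $V_1$ is outside this window. By (18), this has probability at most $9/R^2$.
- $V_1$ is not frozen. For large $n$, this has probability at most $1/R^2$.
- A false index in the window is frozen. This has probability at most $3Re^{R_c}e^{-(R-J/2)}\le3/R^2$.

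Thus $\Pr(\tilde V\ne V_1)\le13/R^2$.

*Step 3.* Define the public probability vector $\mu(v)\propto q_R(v)e^{S(v)}$. Sensor 2 sends the pair $(\tilde V,V_2)$ by Lemma 4, with weights
$$q(v,v')=\tfrac12\mu(v)\,q_{R_c}(v'-\lfloor\rho v\rceil)+\tfrac12q_R(v)\,q_R(v').$$
Given $V_1$ and the outputs in its slots, each false index has $\mathbb Ee^{S(v)}=1$. By Jensen's inequality,
$$\mathbb E\ln\frac1{\mu(V_1)}\le\mathbb E\ln\Big(1+\frac{e^{-S(V_1)}}{q_R(V_1)}\Big)\le\mathbb E\xi^++C.$$
On $\{\tilde V\ne V_1\}$, the second term of $q$ gives $\ln(1/q(\tilde V,V_2))\le3R+C+2e^{-R}|V_2|$. By Cauchy–Schwarz, this event contributes $O(1)$ to the mean. Hence
$$\mathbb E\ln\frac1{q(\tilde V,V_2)}\le\mathbb E\xi^++R_c+C. \tag{20}$$

*Step 4.* Sensor 1 sends a control bit saying whether the receiver's first coordinate is correct. If it is wrong, sensor 1 sends $V_1$ afresh with weights $q_R$. For large $n$ this has probability $O(R^{-2})$, so the step costs $O(1)$, again by Cauchy–Schwarz.

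All weights are bounded below independently of $n$. So both indices are delivered with error probability tending to zero as $n\to\infty$.

Put $R'=\sqrt{2R\ln R}$. Applying (14) from the first round onward, and using Lemma 1(d), gives $\mathbb E\xi^+\le\mathbb EW(\xi_1)=O(R')$. We add the costs using (15), (19) and (20). The linear terms $\mathbb E\xi^+$ cancel, leaving
$$\Pi\le\psi(R)-\mathbb E\psi(\xi)+\psi(R_c+R')+C. \tag{21}$$

By Lemma 1(d) and Chebyshev's inequality, one pulse takes a deficit $x$ into $[x'/2,2x']$ with probability $1-O(1/\ln x)$.

In case (a) we have $J\sim R$. With probability $1-O(1/\ln R)$, the true index freezes after one pulse, with $\xi\ge R'/2$. Thus $\mathbb E\psi(\xi)\ge\psi(R')-C$, and (21) proves (a).

In case (c), with probability tending to one, the successive deficits are $R^{1/2+o(1)},R^{1/4+o(1)},\dots$, and freezing occurs by the $k$th pulse. Thus $\mathbb E\psi(\xi)\ge(2^{-k}-o(1))\ln R$, and (21) proves (c). ∎

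## VI. The Ricean Channel

When $\alpha>0$, the score of a pulse fluctuates in proportion to its energy. At deficit $x$, a pulse can safely use only about $x/(\alpha\ln x)$, and it leaks about $\ln x$. This suggests a total loss of $\int_1^R\alpha\ln^2x\,dx/x$.

Appendix IV confirms this. It shows that $w_b(x)=\frac{b\alpha}3\ln^3\max\{x,1\}$ is a lower potential for $0<b<1$ and an upper potential for $b>1$. Proposition 1 and (17) then give the last result.

**Theorem 3.** For fixed $\alpha\in(0,1]$ and every source of Section II-B, as $D\to0$,
$$\mathcal E^*(D)=R+\Big(\frac\alpha3+o(1)\Big)\ln^3R.$$

Both remarks after Theorem 1 apply here as well.

## VII. Conclusion

With noiseless feedback and unlimited bandwidth, an unknown memoryless phase leaves the exponent in Goblick's bound unchanged. It multiplies the distortion by $\mathcal E^{2+o(1)}$, and Theorem 1 identifies this factor up to a constant. Two sufficiently correlated sensors pay the corresponding energy penalty only once, because one can finish the other's transmission.

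The results are asymptotic, and the additive constants have not been optimized. At the jump points $\beta=\frac12,\frac14,\dots$, our bounds place the two-sensor coefficient between the adjacent plateaus but do not determine it.

## VIII. Appendix

Throughout, $\ell=\ln x$ and $t=\ln\ell$.

### A. Appendix I: A Single Pulse

We prove Lemma 1. Put $r=|\sqrt a+Z|$, $u=2\sqrt a\,r$ and $G=\sqrt2\operatorname{Re}Z$. Then $\Lambda_a=\ln I_0(u)-a$. We use the standard Bessel estimates, valid for $u\ge0$:
$$\ln I_0(u)\le\min\{u,u^2/4\},\qquad \ln I_0(u)=u-\tfrac12\ln\big(2\pi(1+u)\big)+O\Big(\frac1{1+u}\Big).$$
The first gives $\Lambda_a\le a+2\sqrt a|Z|$, which proves (b).

Now let $a\ge1$. We have $u-a=r^2-(r-\sqrt a)^2$, together with
$$|r-\sqrt a|\le|Z|,\qquad 0\le r-\sqrt a-\operatorname{Re}Z\le\frac{|Z|^2}{2\sqrt a}.$$
Hence $u-a=a+\sqrt{2a}\,G+(\operatorname{Im}Z)^2+O(|Z|^3/\sqrt a)$.

If $|Z|\le\sqrt a/2$, both $\ln\frac{1+u}{2a}$ and $\frac1{1+u}$ are $O((1+|Z|)/\sqrt a)$. Otherwise both are $O(|Z|)=O(|Z|^2/\sqrt a)$. Therefore
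$$\Lambda_a=a+\sqrt{2a}\,G+(\operatorname{Im}Z)^2-\tfrac12\ln(4\pi a)+O\Big(\frac{1+|Z|^3}{\sqrt a}\Big).$$
This proves (d) and the expansion in (a). Restricting to $|Z|\le a^{1/6}$ proves (c).

Finally, $\ln I_0(u)\le u^2/4$ gives $\delta(a)\ge a-a^2$. The function $\delta(a)=I(H;Y)$ is continuous and positive on $(0,\infty)$. With the expansion, this gives $\delta(a)\ge c\ln(1+a)$. ∎

### B. Appendix II: Potentials for the Random-Phase Channel

We prove Lemma 2. For $x\ge e$ put
$$\underline w=\psi+\ell^{-1/3},\qquad \overline w=\psi-\ell^{-1/3},$$
and extend both as constants to $x\le e$. They are nonnegative. On $[e,\infty)$ their derivatives lie in $[0,4/x]$, and $\overline w$ is concave.

For $x'=\sqrt{2x\ell}$ we have $\ln x'=\frac12(\ell+t+\ln2)$ and $\ln\ln x'=t-\ln2+O(t/\ell)$. Substituting in (2), the terms linear in $t$ cancel:
$$\psi(x)-\psi(x')=\frac\ell2+\Big(\kappa-\frac34\Big)\ln2+O\Big(\frac{t^2}{\ell}\Big)=\frac12\ln\frac{4\pi x}e+O\Big(\frac{t^2}{\ell}\Big).$$
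With $c_0=2^{1/3}-1$, it follows that
$$\frac12\ln\frac{4\pi x}e+w(x')-w(x)=\begin{cases}(c_0+o(1))\,\ell^{-1/3},&w=\underline w,\\-(c_0+o(1))\,\ell^{-1/3},&w=\overline w.\end{cases} \tag{22}$$
In the rest of this appendix, $x$ is large.

*1) Upper potential.* Take $a=x-x'$. Then $\delta(a)=\frac12\ln(4\pi x/e)+O(x^{-1/3})$. By Lemma 1(b),
$$\mathbb E(\Lambda_a-x)^+\le\int_{x'}^\infty e^{-s^2/(4x)}ds\le\frac{2x}{x'}e^{-\ell/2}=\sqrt{2/\ell}.$$
Thus $\mathbb E(x-\Lambda_a)^+=x'+O(\ell)$. Concavity gives
$$\mathbb E\overline w(x-\Lambda_a)\le\overline w\big(e+\mathbb E(x-\Lambda_a)^+\big)\le\overline w(x')+O(\ell/x').$$
All error terms are $o(\ell^{-1/3})$, so (22) gives $\mathcal B_a\overline w(x)<0$.

*2) Lower potential.* Write $w=\underline w$, so that $w(x)=(1+o(1))\ell$. We cover $a\ge0$ by four ranges. Put $z=\sqrt{\ell-8t}$.

*Range $a\le\epsilon x$.* For all real $s$, we have $w(x)-w(x-s)\le4\ell|s|/x$. This follows from the derivative bound when $s\le x/2$, and from $w(x)\le2\ell$ otherwise. By (9),
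$$w(x)-\mathbb Ew(x-\Lambda_a)\le12a\ell/x.$$
Lemma 1(a) and concavity of the logarithm give $\delta(a)\ge ca\ln(1+\epsilon x)/(\epsilon x)$. This is at least $12a\ell/x$ for a small enough fixed $\epsilon$.

*Range $\epsilon x\le a\le x-x^{2/3}$.* Here $\delta(a)\ge\ell/2-C$. By Lemma 1(b), $x-\Lambda_a\ge x^{2/3}/2$ with probability $1-o(1)$. Hence
$$\delta(a)+\mathbb Ew(x-\Lambda_a)\ge(\tfrac76-o(1))\ell>w(x).$$

*Range $x-x^{2/3}\le a\le x-z\sqrt{2x}$.* Here $\delta(a)=\frac12\ln(4\pi x/e)+O(x^{-1/3})$. By Lemma 1(b), with probability at least $1-\ell^{-2}$,
$$x-\Lambda_a\ge z\sqrt{2x}-\sqrt{8xt}=x'\big(1-O(\sqrt{t/\ell})\big).$$
So $\mathbb Ew(x-\Lambda_a)\ge w(x')-O(\sqrt{t/\ell})$, and (22) gives $\mathcal B_aw(x)>0$.

*Range $a\ge x-z\sqrt{2x}$.* The expression $a+\sqrt{2a}(z+2/z)-\ln a$ is increasing in $a$. At the left endpoint it equals $x+2\sqrt{2x}/z-O(\ell)$, which exceeds $x+\sqrt x/z$. Also
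$$\Pr(G\ge z+2/z)\ge\frac cz e^{-z^2/2}=\frac{c\,\ell^4}{z\sqrt x}.$$
The exceptional probability in Lemma 1(c) is negligible in comparison. Therefore $\mathbb E(\Lambda_a-x)^+\ge c\ell^3>w(x)$.

In every range $\mathcal B_aw(x)\ge0$. ∎

### C. Appendix III: Intermediate Correlation

We prove Proposition 3. It suffices to consider schemes with
$$\mathcal E:=\mathcal E_1+\mathcal E_2\le R+R_c+3\ln R.$$
"With high probability" means with probability tending to one as $R\to\infty$.

*1) Joint leakage.* Let $\delta(a,b)=h(Y)-h(Z)$ for one channel use with sensor energies $a,b$. On parallel channels, $Y$ and $Z$ are pairs.

Consider the log-likelihood ratio of the outputs against pure noise, with no phase revealed. As in (8), its mean is $\mathcal E-\mathbb E\sum_i\delta(a_{1,i},a_{2,i})$. It satisfies (11) with $L=R+R_c$, so
$$\mathbb E\sum_i\delta(a_{1,i},a_{2,i})\le\mathcal E-R-R_c+C. \tag{23}$$

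On parallel channels, $\delta(a,b)=\delta(a)+\delta(b)$. On the sum channel, $\delta(a,b)\ge\max\{\delta(a),\delta(b)\}$, because adding an independent variable cannot decrease entropy.

For a second bound on the sum channel, note that $(\phi_1,\phi_2)\mapsto\sqrt ae^{\mathrm j\phi_1}+\sqrt be^{\mathrm j\phi_2}$ is two-to-one almost everywhere. Its Jacobian is $\sqrt{ab}\,|\sin(\phi_2-\phi_1)|$ at both preimages. Since $\mathbb E\ln|\sin\Theta|=-\ln2$, the noiseless sum has entropy $\ln(\pi^2\sqrt{ab})$. As $h(Z)=\ln(\pi e)$, we get $\delta(a,b)\ge\frac12\ln(ab)$.

Combining these facts with Lemma 1(a), there is a constant $a_0$ such that, on both channels,
$$\delta(a,b)\ge\tfrac12(\ln a)\mathbf 1\{a\ge a_0\}+\tfrac12(\ln b)\mathbf 1\{b\ge a_0\}. \tag{24}$$

*2) The three walks.* Each walk of Section III-B has total expected leakage $O(\ln R)$. For $S^1$ and $S^2$ this follows from (23). For $S^0$ it follows from (8) and (12).

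Also $R_c-C\le\mathbb ES^m\le\mathcal E_m$ for $m=1,2$, and $\mathbb ES^0\le\mathcal E$. Using $|y|=y+2(-y)^+$ and (12), we obtain
$$\mathbb E|S^m-R_c|\le J+O(\ln R),\qquad \mathbb E|S^0-R-R_c|=O(\ln R). \tag{25}$$

*3) A large pulse forces another.*

**Lemma 5.** Consider a sequence of walks with $\mathbb E\sum_i\delta(a_i)=O(\ln R)$ and $\mathbb E(L-S_N)^+=O(1)$. Fix $\theta>\theta'>0$.

- (i) If $L\ge R^{\theta-o(1)}$, then with high probability some pulse has energy above $R^{\theta'}$.
- (ii) If $\mathbb E|S_N-L|\le R^{b+o(1)}$ with $b<\theta/2$, then with high probability every pulse of energy at least $R^\theta$ is followed by a later pulse of energy above $R^{\theta'/2}$.

*Proof.* For $u\ge1$ and $a\le u$, Lemma 1(a) gives $a\le Cu\,\delta(a)$. By (9) and Markov's inequality, with high probability the steps of energy at most $u$ have total absolute size at most $u\ln^2R$.

For (i), take $u=R^{\theta'}$ and note that $S_N\ge L/2$ with high probability.

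For (ii), take $u=R^{\theta'/2}$ and choose $\nu$ with $\max\{b,\theta'/2\}<\nu<\theta/2$. With high probability $|S_N-L|+u\ln^2R\le R^\nu$. On these events, a pulse $i$ violating (ii) has $a_i\ge R^\theta$ and $|S_i-L|\le R^\nu$. The expected number of indices with these two properties is at most
$$\mathbb E\,\#\{i:a_i\ge R^\theta\}\cdot\sup_{a\ge R^\theta,\ y\in\mathbb R}\Pr(|\Lambda_a-y|\le R^\nu).$$
The first factor is $O(1)$, since each such pulse leaks at least $c\theta\ln R$. The second tends to zero by Lemma 1(d), since $R^\nu/\sqrt a\to0$ and distribution functions converge uniformly to a continuous limit. ∎

*4) Counting pulses.* Say that there are pulses of *orders* $\theta_1,\dots,\theta_p$ if, for every $\eta>0$, with high probability there are distinct pulses with energies at least $R^{\theta_1-\eta},\dots,R^{\theta_p-\eta}$.

Positive orders pass in both directions between the sensors and the joint walk. On parallel channels this is immediate. On the sum channel, the energy $A_i$ of the joint walk satisfies
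$$\sin^2\Theta_i'\,\max_ma_{m,i}\le A_i\le4\max_ma_{m,i},$$
where $\Theta_i'$ is uniform given the inputs at time $i$. For fixed $\theta>0$, the expected number of times with $\max_ma_{m,i}\ge R^\theta$ is $O(1)$. So with high probability $A_i\ge\max_ma_{m,i}/\ln R$ at all those times.

Suppose $k=1$. Lemma 5(i), applied to all three walks, gives one sensor a pulse of order 1 and the other a pulse of order $\gamma$.

Suppose $k\ge2$, so that $\gamma=1$. Apply Lemma 5(i) to each individual walk, and then apply (ii) $k-1$ times with $b=\beta$. This is allowed by (25) and $\beta<2^{1-k}$. Each sensor then has successive pulses of orders $1,\frac12,\dots,2^{1-k}$.

In both cases the selected orders sum to $(1+\gamma)(2-2^{1-k})$, and the latest selected pulse has order at least $\gamma2^{1-k}$. Starting from that pulse, apply Lemma 5(ii) to the joint walk with $b=0$. This gives any fixed number of later sensor pulses, of orders $\gamma2^{-k},\gamma2^{-k-1},\dots$.

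Now use (23) and (24). Let $R\to\infty$, then $\eta\to0$, and then let the number of later pulses grow. The result is
$$\liminf\frac{\mathcal E-R-R_c}{\ln R}\ge\frac12\Big[(1+\gamma)(2-2^{1-k})+\gamma2^{1-k}\Big]=1-2^{-k}+\gamma.\qquad∎$$

### D. Appendix IV: Potentials for the Ricean Channel

Put $\sigma^2=1+\alpha a$ and $\mu^2=(1-\alpha)a$, so that $\mu^2/\sigma^2\le1/\alpha$. We may take $|Y|=|\mu+\sigma Z|$, and
$$\pi p_a(y)=\sigma^{-2}e^{-(|y|^2+\mu^2)/\sigma^2}I_0(2\mu|y|/\sigma^2).$$
From $1\le I_0(u)\le e^u$ we get
$$(1-\sigma^{-2})|Y|^2-\alpha^{-1}-\ln\sigma^2\le\Lambda_a\le|Y|^2. \tag{26}$$
Conditioning on $\Phi$, and the Gaussian maximum-entropy bound, give
$$\ln(1+\alpha a)\le\delta(a)\le\ln(1+a). \tag{27}$$

Fix $b>0$ with $b\ne1$, and choose $b'$ strictly between $b$ and 1. Put $a^*=x/(b'\alpha\ell)$, with $x$ large. For $s\ge-x/2$,
$$|w_b(x)-w_b(x-s)-w_b'(x)s|\le C\ell^2(s/x)^2+C\ell^3|s/x|^3.$$
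This is Taylor's theorem when $|s|\le x/2$. When $s>x/2$, it follows from $0\le w_b(x-s)\le w_b(x)\le C\ell^3$.

By (9) and (26), $\|\Lambda_a\|_3\le Ca$ for $a\ge1$. Since $a^*/x=O(1/\ell)$, we obtain, uniformly for $\sqrt x\le a\le a^*$,
$$w_b(x)-\mathbb Ew_b(x-\Lambda_a)=(1+o(1))\,b\alpha\ell^2a/x. \tag{28}$$

*1) Upper potential, $b>b'>1$.* Take $a=a^*$. Uniformly for $s\ge x$, (26) gives
$$\Pr(\Lambda_a>s)\le e^{-(\sqrt s-\mu)^2/\sigma^2}=e^{-(1-o(1))s/(\alpha a)}.$$
Thus $\mathbb E(\Lambda_a-x)^+\le x^{1-b'+o(1)}\to0$. The leakage is at most $\ell$, while (28) equals $(b/b'+o(1))\ell$. Hence $\mathcal B_aw_b(x)<0$.

*2) Lower potential, $b<b'<1$.* There are three ranges.

For $a\le\sqrt x$, use $w_b(x)-w_b(x-s)\le C\ell^3|s|/x$. By (9), the expected decrease of $w_b$ is at most $C\ell^3a/x$. By (27), $\delta(a)\ge a/\sqrt x$, which is at least as large.

For $\sqrt x\le a\le a^*$, (27) and concavity give
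$$\delta(a)\ge\frac a{a^*}\ln(1+\alpha a^*)=(1-o(1))\,b'\alpha\ell^2a/x,$$
which exceeds (28).

For $a\ge a^*$, fix $b''\in(b',1)$. The event $|Z|^2\ge b''\ell$ has probability $x^{-b''}$. On this event, (26) gives, uniformly in $a$,
$$\Lambda_a\ge(1-o(1))\,b''\alpha a\ell\ge(b''/b'-o(1))\,x.$$
So $\mathbb E(\Lambda_a-x)^+\ge cx^{1-b''}>w_b(x)$.

In every range $\mathcal B_aw_b(x)\ge0$. ∎
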